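# Skip-Gram + Zipf = Vector Additivity + a Sharp Error Term

Claude

*Autonomous unpublished manuscript*

## Abstract

Gittens, Achlioptas and Mahoney showed that when all words are equally frequent, the Skip-Gram vector that best represents a phrase is the sum of the vectors of its words. We determine what becomes of this theorem for arbitrary word frequencies.

The governing quantity is the distance $\varepsilon$ from log-frequency to the affine functions of the target vectors. Composition is addition, after centering, if and only if $\varepsilon=0$. This condition remains necessary if only the direction of the sum has to be correct, or if the words may be re-embedded before they are added. For every frequency law, the optimal vector stays within a bounded distance of the sum. On phrases of $m$ words, centered addition loses at most $\kappa((m-1)\varepsilon)\le (m-1)^2\varepsilon^2/8$ nats, for an explicit function $\kappa$.

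We then prove that this is the exact minimax loss: for every $m$ and $\varepsilon$, no rule that sums one vector per word has a better guarantee. Finally, when co-occurrence is symmetric, $\varepsilon$ is controlled by the variation of the softmax normalizers, however skewed the frequencies are.

## 1 Introduction

Sums of word vectors often represent combinations of meanings (Mikolov et al., 2013). The best-known model with this property is Skip-Gram (SG). It gives each word $c$ of a vocabulary $V$ a context vector $u_c$ and a target vector $v_c$ in $\mathbb R^d$, and predicts the neighbors of $c$ by

$$p(w|c)=\exp(u_c\cdot v_w)/Z_c. \tag{1}$$

Gittens et al. (2017) define the synonym, or paraphrase, of a phrase as the vector whose predictions are closest to those of the phrase in KL-divergence. They characterize it by a nonlinear system of equations, and prove that it is the sum of the context vectors when word frequencies are uniform. Real frequencies are close to Zipf's law, and for these their theorem does not say how far the synonym is from the sum.

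Later work has mostly avoided uniformity by changing the model. Seonwoo et al. (2019) give other sufficient conditions and design an embedding to meet them. Allen and Hospedales (2019) treat embeddings that factorize pointwise mutual information (PMI), and express a word vector as a sum plus paraphrase and dependence errors. For the KL-optimal word they obtain a hyperplane containing it. Ethayarajh et al. (2019) characterize exact parallelograms through co-occurrence statistics. Naito et al. (2021) show that frequency-weighted centering brings other embeddings close to a PMI factorization when PMI is small.

We keep the model and the definition of Gittens et al. and remove the assumption on frequencies. The starting point is elementary: if the frequency distribution itself has the form (1) for some vector $b$, then addition is exact once the origin is moved to $b$. This is essentially the additivity of PMI used in the works above, and we do not claim it as new. Approximately linear encodings of log-frequency have also been observed in trained language models (Kobayashi et al., 2023; Cho et al., 2024).

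Our contribution is the converse and the quantitative theory. Theorem 1 locates the synonym for every frequency law, and contains the uniform-frequency theorem as a special case. Theorem 2 shows that the existence of $b$ is necessary even for weak forms of additivity. Theorem 3 bounds the loss of centered addition without reference to the dimension, the vocabulary size or the size of PMI. Theorem 4 expresses that bound through the normalizers $Z_c$. Theorem 5 shows that the bound of Theorem 3 is exactly optimal among all additive rules.

All of these results concern the full softmax (1). We make no claim about negative sampling, or about the value of $\varepsilon$ in any particular trained model.

## 2 Compositionality under Arbitrary Frequencies

In this section we recall the composition operator, locate its values, decide when it is additive, and bound the cost of replacing it by addition.

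Let $n=|V|$, and let $p(w)>0$ be the frequency of $w$. A phrase is a tuple $C=(c_1,\dots,c_m)$ of words, with $m\ge2$ fixed. We use the two assumptions of Gittens et al. (2017).

**A1.** The conditional distributions have the form (1).

**A2.** For every phrase, $p(w|C)\propto p(w)^{1-m}\prod_{i=1}^m p(w|c_i)$.

We take the target vectors to span $\mathbb R^d$ affinely. This loses no generality, since we can pass to their affine hull. Put $h=-(m-1)\log p$, and define the distributions

$$p_u(w)\propto e^{u\cdot v_w},\qquad q_s(w)\propto e^{s\cdot v_w+h(w)}.$$

Then $p(\cdot|C)=q_s$ for $s=u_{c_1}+\dots+u_{c_m}$. The *synonym* of $C$ is

$$\Phi(s)=\arg\min_{u\in\mathbb R^d}D(q_s\|p_u),$$

where $D$ is KL-divergence. It is the unique vector satisfying the equation of Gittens et al.,

$$\mathbb E_{p_{\Phi(s)}}[v]=\mathbb E_{q_s}[v]. \tag{2}$$

Let $B$ be a set of $d+1$ words with affinely independent target vectors. Exactly one affine function of $v_w$ agrees with $\log p(w)$ on $B$, and we call its gradient $b_B$. Let $\Pi$ be the convex hull of all the $b_B$.

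**Theorem 1.** *Under A1 and A2, for every frequency distribution and every $s\in\mathbb R^d$,*

$$\Phi(s)=s-(m-1)\beta\quad\text{for some }\beta\in\Pi.$$

Uniform frequencies give $\Pi=\{0\}$, which is the theorem of Gittens et al. In general $\Pi$ may be large, but it does not depend on the context vectors. Hence the angle between the sum and the synonym is always $O(1/\|s\|)$.

Write $\operatorname{osc}f=\max_w f(w)-\min_w f(w)$, and define the *defect* of the model by

$$\varepsilon=\min_{b\in\mathbb R^d}\varepsilon_b,\qquad \varepsilon_b=\operatorname{osc}\big(\log p(w)-b\cdot v_w\big).$$

This is a linear program. We call $s\mapsto s-(m-1)b$ *addition centered at $b$*, since its value is $b+\sum_i(u_{c_i}-b)$.

**Theorem 2.** *Assume A1 and A2, with $d\ge2$ and distinct target vectors. The following are equivalent.*

*(a) $\varepsilon=0$, that is, $p=p_b$ for some $b$.*

*(b) $\Phi(s)-s$ is constant.*

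*(c) There are nonempty open sets $O_i\subseteq\mathbb R^d$ and maps $g_i$ such that $\Phi(\sum_i x_i)=\sum_i g_i(x_i)$ whenever $x_i\in O_i$ for $i=1,\dots,m$.*

*(d) There are vectors $a,a'$ and a matrix $M\ne0$ such that $\Phi(s)-a'$ and $Ms-a$ are linearly dependent for all $s$ in a set of positive measure.*

Condition (c) allows any transformation of the vectors before they are summed. Condition (d) asks only for the right direction, after any centering and any linear map. So exact additivity in angle already forces exact additivity in distance.

When $\varepsilon>0$, the failure is generically visible on four words. Take $m=2$ and consider

$$\Phi(x_1+x_2)+\Phi(x_3+x_4)-\Phi(x_1+x_4)-\Phi(x_3+x_2).$$

This analytic function is not identically zero, since otherwise setting $x_3=x_4=0$ would give (c). It is therefore nonzero almost everywhere.

To measure the failure, define the *regret* of using $u$ in place of the synonym:

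$$R(s,u)=D(q_s\|p_u)-D(q_s\|p_{\Phi(s)})=D(p_{\Phi(s)}\|p_u).$$

The second equality follows from (2), because $\log(p_{\Phi(s)}/p_u)$ is affine in $v_w$. Let $k(t,t')$ be the KL-divergence between the two-point distributions with log-odds $t$ and $t'$. Put $\kappa(0)=0$ and, for $\tau>0$,

$$\kappa(\tau)=\log\frac{e^\tau-1}{\tau}+\frac{\tau}{e^\tau-1}-1.$$

This is the logarithm of the ratio in Specht's (1960) reverse arithmetic–geometric mean inequality.

Call a set $F\subseteq V$ *exposed* if its target vectors are affinely independent and, for some $z$, the maximum of $z\cdot v_w$ is attained exactly on $F$. Call the model *neighborly* if $n\ge3$ and every pair of words is exposed.

Neighborliness is typical in high dimension. Unit vectors whose pairwise inner products lie in $(-1/3,1/3)$ are neighborly, as $z=v_w+v_{w'}$ shows. Independent uniform unit vectors have this property with probability at least $1-n^2e^{-d/18}$.

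**Theorem 3.** *Assume A1 and A2, and put $\tau_b=(m-1)\varepsilon_b$ and $\tau=(m-1)\varepsilon$.*

*(i) For all $s$ and $b$,*

$$R\big(s,s-(m-1)b\big)\le D\big(q_s\|p_{s-(m-1)b}\big)\le\kappa(\tau_b)\le\tau_b^2/8 .$$

*(ii) If the model is neighborly, then $\sup_s R(s,s-(m-1)b)=\kappa(\tau_b)$ for every $b$.*

*(iii) If the model is neighborly, then for arbitrary maps $g_1,\dots,g_m:\mathbb R^d\to\mathbb R^d$,*

$$\sup_{x_1,\dots,x_m}R\Big(\sum_i x_i,\sum_i g_i(x_i)\Big)\ge k(\tau,0)\ge\frac{\tau^2}{8}-\frac{\tau^4}{64}.$$

Thus in every neighborly model the best centered addition has worst-case regret exactly $\kappa(\tau)$, and no re-embedding improves the leading term $\tau^2/8$. These suprema range over all possible context vectors. Section 3 gives an exact lower bound that uses only words of the vocabulary.

**Consequences for analogies** Gittens et al. model "man:woman::king:?" by a common relation vector $r$ with

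$$u_{\rm man}=\Phi(u_{\rm woman}+r),\qquad u_{\rm king}=\Phi(u_?+r).$$

Applying Theorem 1 to both equations gives, for every frequency law,

$$\|u_?-(u_{\rm king}+u_{\rm woman}-u_{\rm man})\|\le(m-1)\operatorname{diam}\Pi .$$

The left side vanishes for all choices of the vectors exactly when $\Phi(s)-s$ is constant. In the setting of Theorem 2, the parallelogram rule is therefore exact if and only if $\varepsilon=0$.

### 2.1 Proofs

We use standard facts about exponential families (Brown, 1986, Chapters 2, 3 and 6). Let $P$ be the convex hull of the target vectors. For $f:V\to\mathbb R$, put

$$A_f(s)=\log\sum_w e^{s\cdot v_w+f(w)}.$$

The mean map $\nabla A_f$ is a real-analytic diffeomorphism from $\mathbb R^d$ onto the interior of $P$, and its derivative is the covariance of $v$. Its inverse is the gradient of

$$I_f(\mu)=\min\Big\{\sum_w q(w)\big(\log q(w)-f(w)\big):\ \mathbb E_q[v]=\mu\Big\},$$

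where $q$ ranges over distributions on $V$. The function $I_f$ is strictly convex on $P$. It is also continuous on $P$, being a finite closed convex function on a polytope (Rockafellar, 1970, Theorem 10.2).

In particular, $\Phi=\nabla I_0\circ\nabla A_h$ is an analytic diffeomorphism of $\mathbb R^d$. Also, with $\mu=\mathbb E_{q_s}[v]$,

$$R(s,u)=A_0(u)-u\cdot\mu+I_0(\mu)\ \ge\ \|u\|\operatorname{dist}(\mu,\partial P)-\log n, \tag{3}$$

because $A_0(u)\ge\max_w u\cdot v_w$ and $I_0\ge-\log n$.

*Proof of Theorem 1.* We remove $h$ gradually while holding the mean fixed. Let $\mu=\nabla A_h(s)$ and $\theta(t)=(\nabla A_{th})^{-1}(\mu)$. This path is smooth by the implicit function theorem, and it has $\theta(0)=\Phi(s)$ and $\theta(1)=s$.

Let $\pi_t(w)\propto e^{\theta(t)\cdot v_w+th(w)}$. Differentiating $\mathbb E_{\pi_t}[v]=\mu$ gives

$$\theta'(t)=(m-1)\beta_t,\qquad \beta_t=\operatorname{Cov}_{\pi_t}(v)^{-1}\operatorname{Cov}_{\pi_t}(v,\log p).$$

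So $\beta_t$ is the slope of the least-squares regression of $\log p$ on $v$ with weights $\pi_t$. Such a slope lies in $\Pi$ by an identity going back to Jacobi (see Ben-Tal and Teboulle, 1990), whose proof we recall.

Let $X$ have rows $(1,v_w)$, let $X^j$ be $X$ with column $j$ replaced by $\log p$, and let $Q=\operatorname{diag}(\pi_t)$. By Cramer's rule and the Cauchy–Binet formula, the $j$th regression coefficient is

$$\frac{\det(X^TQX^j)}{\det(X^TQX)}=\frac{\sum_B \pi_t^B\,\det X_B\,\det X^j_B}{\sum_B \pi_t^B\,(\det X_B)^2},\qquad \pi_t^B=\prod_{w\in B}\pi_t(w),$$

where $B$ ranges over sets of $d+1$ words. Terms with singular $X_B$ vanish. In the others, $\det X_B^j/\det X_B$ is the $j$th coefficient of the interpolant on $B$. Hence $\beta_t$ is an average of the $b_B$, with weights proportional to $\pi_t^B(\det X_B)^2$.

The theorem follows with $\beta=\int_0^1\beta_t\,dt$. □

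*Proof of Theorem 2.* Under (a) we have $\Pi=\{b\}$, which gives (b). Clearly (b) implies (c) and (d).

*(b) implies (a).* If $\Phi(s)=s+a$, then $\nabla A_0(s+a)=\nabla A_h(s)$ for all $s$. So for some constant $K>0$,

$$\sum_w e^{a\cdot v_w}e^{s\cdot v_w}=K\sum_w e^{h(w)}e^{s\cdot v_w}.$$

Exponentials with distinct exponents are linearly independent. Therefore $h(w)=a\cdot v_w-\log K$, which is (a).

*(c) implies (b).* The mixed derivatives of $\Phi(\sum_i x_i)$ in $x_1$ and $x_2$ vanish, so $\Phi$ is affine on an open set. By analyticity it is affine everywhere. By Theorem 1 the affine map $\Phi(s)-s$ is bounded, hence constant.

*(d) implies (b).* Linear dependence is the vanishing of $2\times2$ minors. These are analytic in $s$, so they vanish everywhere. Put $s=Tx$ and let $T\to\infty$. Theorem 1 shows that $x$ and $Mx$ are dependent for every $x$. Thus $M$ is a nonzero multiple of the identity, and after rescaling $a$ we may take $M=I$.

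Define on $P$ the functions

$$L_0(\mu)=I_0(\mu)-a'\cdot\mu,\qquad L_1(\mu)=I_h(\mu)-a\cdot\mu .$$

At $\mu=\nabla A_h(s)$ their gradients are $\Phi(s)-a'$ and $s-a$. The first vanishes only at the interior point $o=\nabla A_0(a')$. On the rest of the interior, $\nabla L_1=\rho\,\nabla L_0$ for a smooth function $\rho$. This function has two properties.

First, $\rho\to1$ at $\partial P$. Indeed, $(\rho-1)\nabla L_0=\nabla L_1-\nabla L_0$ is bounded by Theorem 1, whereas $\|\nabla L_0\|\to\infty$ at $\partial P$.

Second, $\rho$ is locally constant on each level set of $L_0$. Symmetry of the two Hessians gives $\partial_j\rho\,\partial_iL_0=\partial_i\rho\,\partial_jL_0$, so $\nabla\rho$ is normal to these smooth hypersurfaces.

Let $\ell_0=\min_{\partial P}L_0$, and let $O$ be the open set of interior points at which $L_0>\ell_0$. Since $d\ge2$, the boundary contains a segment, on which the strictly convex function $L_0$ is not constant. By continuity, $O$ is nonempty.

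Fix $\mu\in O$ and put $\ell=L_0(\mu)$. We join $\mu$ to the boundary within its level set. The function $L_0$ increases strictly along rays from $o$, so the ray through $\mu$ leaves $P$ at a point $z_0$ with $L_0(z_0)>\ell$. The boundary is path-connected. Follow a path in it from $z_0$ toward a point with value $\ell_0$, and stop when $L_0$ first equals $\ell$. Call the stopped path $z_t$, $0\le t\le1$.

Let $\mu_t$ be the unique point of the segment $[o,z_t]$ with $L_0(\mu_t)=\ell$. By uniqueness and compactness, $\mu_t$ is continuous in $t$. It starts at $\mu$, is interior for $t<1$, and ends at $z_1\in\partial P$. By the two properties above, $\rho(\mu_t)$ is constant for $t<1$ and tends to 1. Hence $\rho(\mu)=1$.

So $\Phi(s)-s=a'-a$ on a nonempty open set, and by analyticity everywhere. □

The lower bounds rest on two lemmas. The first shows that the synonym can be made to reproduce $q_s$ on any exposed set.

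**Lemma 1.** *Let $F$ be exposed by $z$, and put $r_T=p_{\Phi(s+Tz)}$. Then $r_T\to q_s(\cdot|F)$ as $T\to\infty$, and for every $u$,*

$$R(s+Tz,u)\ge r_T(F)\,D\big(r_T(\cdot|F)\,\|\,p_u(\cdot|F)\big). \tag{4}$$

*Consequently, for every scalar $\lambda$ and vector $a$,*

$$\sup_{s'}R(s',\lambda s'+a)\ge D\big(q_s(\cdot|F)\,\|\,p_{\lambda s+a}(\cdot|F)\big). \tag{5}$$

*Proof.* We have $q_{s+Tz}\to q_s(\cdot|F)$. By (2), any limit point of $r_T$ has the same mean as $q_s(\cdot|F)$. That mean maximizes $z\cdot\mu$ over $P$, so the limit point is supported on $F$. By affine independence it equals $q_s(\cdot|F)$.

Inequality (4) is the chain rule for KL-divergence with nonnegative terms dropped. For (5), take $s'=s+Tz$ and let $T\to\infty$. Adding a multiple of $z$ to $u$ leaves $p_u(\cdot|F)$ unchanged. □

The second lemma reduces arbitrary additive rules to scalar ones. Its averaging step follows the invariant-mean method for functional equations (Székelyhidi, 1986).

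**Lemma 2.** *Let the model be neighborly and let $\delta<\log n$. Suppose that $R(\sum_i x_i,\sum_i g_i(x_i))\le\delta$ for all $x_1,\dots,x_m\in\mathbb R^d$. Then there is a vector $s_0$ such that, for every exposed set $F$,*

$$D\big(q_{s_0}(\cdot|F)\,\|\,\mathrm{Unif}(F)\big)\le\delta .$$

*Proof.* Set $x_3=\dots=x_m=0$ and absorb the resulting constants into $g_1$. Let $K_s=\{u:R(s,u)\le\delta\}$. By (3), this set is compact and convex, and it is bounded locally uniformly in $s$. By hypothesis, $g_1(x)+g_2(s-x)\in K_s$ for all $x$.

Every abelian group has an invariant mean: a positive, translation-invariant linear functional $\mathcal M$ on all its bounded real functions, with $\mathcal M1=1$ (Day, 1957). Apply one for $\mathbb R^d$ coordinatewise, and define

$$\Gamma(s)=\mathcal M_x\big[g_1(x)+g_2(s-x)\big].$$

A mean preserves every closed half-space, so $\Gamma(s)\in K_s$. Moreover,

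$$\Gamma(s+e)-\Gamma(s)=\mathcal M_x\big[g_2(s+e-x)-g_2(s-x)\big],$$

and by invariance this does not depend on $s$. Thus $\Gamma-\Gamma(0)$ is additive and locally bounded, hence linear. Write $\Gamma(s)=Ms+a$.

Fix two words $w,w'$ and put $\xi=v_w-v_{w'}$. The vectors $z$ that expose this pair form a nonempty open subset of the hyperplane $\xi^\perp$. Suppose that $\xi\cdot Mz\ne0$ for one of them. Then the log-odds of the pair under $p_{\Gamma(Tz)}$ diverge, and (4) gives $R(Tz,\Gamma(Tz))\to\infty$, a contradiction. So $M^T\xi$ is orthogonal to $\xi^\perp$, which means that $\xi$ is an eigenvector of $M^T$.

In a neighborly model no three target vectors are collinear. Any three words therefore give two independent eigenvectors whose sum is also an eigenvector, and so the three eigenvalues agree. It follows that all pairs have the same eigenvalue $\lambda$. The differences $\xi$ span $\mathbb R^d$, so $M=\lambda I$.

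Suppose that $\lambda=0$. Since $\Phi$ is onto, $D(p_u\|p_a)\le\delta$ for all $u$. Choose $w$ with $p_a(w)\le1/n$. The vector $v_w$ is a vertex of $P$, so $p_u$ can approach the point mass at $w$. This gives $\delta\ge\log n$, a contradiction.

Hence $\lambda\neq0$, and (5) at $s_0=-a/\lambda$ proves the lemma. □

*Proof of Theorem 3.* For $\sigma>0$ and $\alpha=e^t/(1+e^t)$ we have

$$k(t,t+\sigma)=\log(1-\alpha+\alpha e^\sigma)-\alpha\sigma .$$

The right side is concave in $\alpha$, with its maximum at $\alpha=1/\sigma-1/(e^\sigma-1)$. Substituting gives

$$\max_t k(t,t+\sigma)=\kappa(\sigma). \tag{6}$$

In particular $\kappa$ is increasing, and Hoeffding's lemma gives $\kappa(\sigma)\le\sigma^2/8$.

(i) Put $u=s-(m-1)b$ and $y(w)=(m-1)(\log p(w)-b\cdot v_w)$. Then $p_u\propto q_se^{y}$, so

$$R(s,u)\le D(q_s\|p_u)=\log\mathbb E_{q_s}[e^y]-\mathbb E_{q_s}[y]. \tag{7}$$

If $\tau_b=0$ this vanishes, and both (i) and (ii) follow. Otherwise shift $y$ to take values in $[0,\tau_b]$, and put $\alpha=\mathbb E_{q_s}[y]/\tau_b$. Convexity gives $\mathbb E_{q_s}[e^y]\le1-\alpha+\alpha e^{\tau_b}$. Now apply (6).

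(ii) Let $w$ maximize $y$, let $w'$ minimize it, and put $F=\{w,w'\}$. As $s$ varies, the log-odds $t$ of $w$ against $w'$ under $q_s$ take every real value. Under $p_{s-(m-1)b}$ they equal $t+\tau_b$. By (5) and (6), the supremum is at least $\kappa(\tau_b)$.

(iii) Let $\delta$ be the supremum. We may assume $\tau>0$. Since $k(\tau,0)<\log2$, we may also assume $\delta<\log n$. Take $s_0$ from Lemma 2.

By the definition of the defect, $s_0\cdot v_w+h(w)$ has oscillation at least $\tau$. Let $F$ consist of a word maximizing this function and a word minimizing it. Then Lemma 2 gives

$$\delta\ge k(\tau,0)=\int_0^{\tau/2}x\operatorname{sech}^2x\,dx\ge\int_0^{\tau/2}(x-x^3)\,dx=\frac{\tau^2}8-\frac{\tau^4}{64}.\qquad\square$$

**Choosing a word from the vocabulary** The centered sum $u$, for an optimal $b$, need not be the vector of any word. By Theorem 3(i) and Pinsker's inequality, $p_u$ is within $\tau/4$ of $p(\cdot|C)$ in total variation. Choose the word $c$ for which $p(\cdot|c)$ is nearest to $p_u$ in that distance. By the triangle inequality, its distance from $p(\cdot|C)$ exceeds that of the best word by at most $\tau/2$.

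## 3 Centered Addition is Minimax Optimal for Skip-Gram

Assumptions A1 and A2 leave the frequencies unrelated to the vectors. In SG the two are linked. Gittens et al. (2017) derive A2 by Bayes' rule, using (1) in both directions, and this amounts to the symmetry of co-occurrence.

**A3.** For all words $c$ and $w$, $\ p(c)p(w|c)=p(w)p(c|w)$.

Under A3, the distribution in A2 is the posterior of a word $w\sim p$ given $m$ independent draws from $p(\cdot|w)$. We say that such a phrase is *drawn from the model*.

In this section we first identify the defect under A3. We then show that the bound of Theorem 3(i) cannot be improved, even for these models and for phrases of actual words.

**Lemma 3.** *Under A1 and A3, there is a vector $b$ such that $p(w)\propto Z_w\,e^{b\cdot v_w}$.*

*Proof.* Put $f(w)=\log p(w)-\log Z_w$. Taking logarithms in A3 gives

$$f(c)+u_c\cdot v_w=f(w)+u_w\cdot v_c .$$

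The target vectors span affinely, so there are real numbers $\alpha_c$ with $\sum_c\alpha_c=1$ and $\sum_c\alpha_cv_c=0$. Multiply the identity by $\alpha_c$ and sum over $c$. This gives $f(w)=b\cdot v_w+\sum_c\alpha_cf(c)$, where $b=\sum_c\alpha_cu_c$. □

**Theorem 4.** *Under A1–A3,*

$$\varepsilon=\min_a\operatorname{osc}(\log Z_w-a\cdot v_w)\le\log\frac{\max_wZ_w}{\min_wZ_w}.$$

*Moreover, for a phrase drawn from the model, addition centered at the vector $b$ of Lemma 3 has expected regret at most*

$$\log\mathbb E_{w\sim p}\big[Z_w^{m-1}\big]-\mathbb E_{w\sim p}\big[\log Z_w^{m-1}\big].$$

*Proof.* The first statement is immediate from Lemma 3. For the second, (7) holds with $y(w)=\log Z_w^{m-1}$ and reads

$$R\le\log\mathbb E[e^y|C]-\mathbb E[y|C].$$

Average over $C$ and apply Jensen's inequality to the first term. □

Nearly constant normalizers are the property known as self-normalization (Andreas and Klein, 2015; Arora et al., 2016). If every $Z_w$ is within 10% of a common value, Theorems 3 and 4 show that centered addition loses less than $0.0051$ nats on every pair of words, whatever the frequencies.

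Zero defect is also compatible with A3 under every frequency law, including Zipf's. Given $p$, choose unit vectors $\theta_w$, not all equal, and a number $\zeta>1$. On the box $0\le r_c\le\sqrt{\log(\zeta/p(c))}$, consider the functions

$$S_c(r)=\sum_wp(w)\exp(r_cr_w\,\theta_c\cdot\theta_w).$$

We have $S_c=1<\zeta$ on the face $r_c=0$, and $S_c\ge\zeta$ on the opposite face. By the Poincaré–Miranda theorem (Kulpa, 1997), these sign conditions give a point at which $S_c=\zeta$ for all $c$. Put

$$v_w=(r_w\theta_w,\log p(w)),\qquad u_c=(r_c\theta_c,1).$$

All normalizers equal $\zeta$, A3 holds, and neighboring words are not independent. The defect is zero because $\log p$ is a coordinate of the target vectors.

We now come to the main result. An *additive rule* is any collection of maps $g_1,\dots,g_m:V\to\mathbb R^d$, and it represents $C$ by $\sum_ig_i(c_i)$. The maps may depend on the whole model. Centering, whitening, frequency weighting and separately trained tables of vectors are all included.

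**Theorem 5.** *For every $m\ge2$ and $\varepsilon>0$,*

$$\sup_{\text{models}}\ \inf_{g_1,\dots,g_m}\ \max_{C\in V^m}\ R\Big(\sum_iu_{c_i},\ \sum_ig_i(c_i)\Big)=\kappa\big((m-1)\varepsilon\big),$$

*where the supremum is over all finite models, of any dimension, that satisfy A1–A3 and have defect at most $\varepsilon$. Centered addition achieves this guarantee. The lower bound uses only phrases of distinct words.*

*Proof.* For the upper bound, apply Theorem 3(i) to $g_i(c)=u_c-\frac{m-1}{m}b$ with an optimal $b$.

For the lower bound, fix $0<\delta<\delta'<\kappa((m-1)\varepsilon)$. We construct a model in which every additive rule has regret above $\delta$ on some phrase. We first do this with arbitrary context vectors, then reduce to finitely many, and finally turn those into words.

*Step 1: a base model.* By (6) and continuity, there are $\varepsilon_1\in(0,\varepsilon)$ and positive integers $N_1,N_2$ such that

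$$k(t_0-\tau_1,t_0)>\delta',\qquad\text{where }\tau_1=(m-1)\varepsilon_1,\quad t_0=\log(N_1/N_2).$$

After multiplying both integers by a common factor, we may assume that $n=3(N_1+N_2)$ satisfies $\log n>\delta'$.

Let $d=2(N_1+N_2)$, and split $\mathbb R^d$ into mutually orthogonal planes. In each plane, inscribe an equilateral triangle in the unit circle. The $n$ vertices are the target vectors, and they span $\mathbb R^d$ affinely.

Every nonempty set $F$ with at most two vertices from each triangle is exposed. Its vectors are linearly independent. To build $z$, add $v$ for each triangle that meets $F$ in a single vertex $v$, and add $2(v+v')$ for each that meets it in two vertices $v,v'$. Then $z\cdot v_w$ equals 1 on $F$ and is at most 0 elsewhere. In particular, the model is neighborly.

Call $N_1$ of the triangles *frequent* and the other $N_2$ *rare*. Put $u_c=\gamma v_c$ on frequent triangles and $u_c=0$ on rare ones. Then $u_c\cdot v_w$ is symmetric in $c$ and $w$, so A3 holds with $p(c)\propto Z_c$. The normalizer is $n$ for rare words and $e^\gamma+2e^{-\gamma/2}+n-3$ for frequent words. Choose $\gamma$ so that the latter equals $ne^{\varepsilon_1}$. Then $h$ takes some value $h_0$ on frequent words and the value $h_0+\tau_1$ on rare words.

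We claim that no maps $g_i:\mathbb R^d\to\mathbb R^d$ satisfy $R(\sum_ix_i,\sum_ig_i(x_i))\le\delta'$ everywhere. Suppose that some do, and take $s_0$ from Lemma 2. The vertices of each triangle sum to zero. So we can pick a vertex with $s_0\cdot v_w\le0$ from each frequent triangle, and a vertex with $s_0\cdot v_w\ge0$ from each rare one. These vertices form an exposed set $F$.

Under $\mathrm{Unif}(F)$, the log-odds of drawing a frequent word are $t_0$. Under $q_{s_0}(\cdot|F)$ they are at most $t_0-\tau_1$. The data-processing inequality gives

$$D\big(q_{s_0}(\cdot|F)\,\|\,\mathrm{Unif}(F)\big)\ge k(t_0-\tau_1,t_0)>\delta',$$

which contradicts Lemma 2.

*Step 2: finitely many vectors suffice.* We claim that there is a finite set $X\subset\mathbb R^d$ such that all maps $g_i:X\to\mathbb R^d$ have regret above $\delta'$ somewhere on $X^m$.

Suppose instead that every finite $X\ni0$ admits maps with regret at most $\delta'$ throughout $X^m$. By moving constants into $g_1$, we can arrange that $g_i(0)=0$ for $i\ge2$. Put $K_x=\{u:R(x,u)\le\delta'\}$. Then $g_1(x)\in K_x$, and $g_i(x)\in K_x-K_0$ for $i\ge2$.

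These sets are nonempty and compact, and they do not depend on $X$. In their product over all $i$ and all $x\in\mathbb R^d$, the regret constraints are closed and have the finite intersection property. Tychonoff's theorem gives maps satisfying all the constraints, contrary to Step 1.

*Step 3: turning the vectors into words.* Add a new word $(i,x)$ for each $i\in\{1,\dots,m\}$ and $x\in X$. For small $\eta>0$, define symmetric weights as follows, where $c$ and $w$ are old words:

$$J(c,w)=p(c)p(w|c),\qquad J\big((i,x),w\big)=\eta\,p_x(w),\qquad J\big((i,x),(j,x')\big)=\eta^2 .$$

Take the normalized rows of $J$ as the conditional distributions and the normalized row sums as the frequencies. Then A3 holds, and we define the distributions of phrases by A2.

Give each new word its own extra coordinate. An old word has target vector $(v_w,0)$, and a new word has $(0,e)$, where $e$ is its own unit vector. These vectors span affinely. On the old words, each row of $J$ is proportional to some $p_u$. Its entries on the new words can be matched freely through the extra coordinates of the context vector. Hence A1 holds.

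The extra coordinates can likewise fit the log-frequencies of the new words. So the defect is at most the oscillation of log-frequency over the old words. This tends to $\varepsilon_1$ as $\eta\to0$, and is therefore below $\varepsilon$ for small $\eta$.

Consider a phrase $C=((1,x_1),\dots,(m,x_m))$, whose words are distinct, and put $s=\sum_ix_i$. Up to a common factor, A2 gives each old word $w$ the weight

$$\eta^m\big(p(w)+O(\eta)\big)^{1-m}\prod_ip_{x_i}(w),$$

and gives each new word a weight of at most $\eta^{m+1}$. So as $\eta\to0$, the distribution of the phrase tends to $q_s$.

By (2) in the enlarged model, the synonym gives each new word the same probability as the phrase does. It also has the same conditional mean of $v$ on the old words. Its distribution conditioned on the old words is therefore $p_{\phi_\eta}$, where $\phi_\eta\to\Phi(s)$. By the chain rule, any vector whose first $d$ coordinates are $u$ has regret at least

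$$\big(1-O(\eta)\big)\,D(p_{\phi_\eta}\|p_u). \tag{8}$$

For small $\eta$, the mean of $p_{\phi_\eta}$ stays away from $\partial P$. The estimate in (3) then shows that (8) exceeds $\delta$ for all $u$ outside a fixed ball. Inside that ball, (8) converges uniformly to the base regret $R(s,u)$. Only finitely many $s$ occur. So for one sufficiently small $\eta$, the inequality $R(s,u)>\delta'$ implies that (8) exceeds $\delta$, for all these $s$ and all $u$.

Now take any additive rule for the enlarged model. The first $d$ coordinates of $g_i((i,x))$ define maps on $X$. By Step 2 they have base regret above $\delta'$ at some $(x_1,\dots,x_m)$. The rule therefore has regret above $\delta$ on the corresponding phrase. Letting $\delta$ increase to $\kappa((m-1)\varepsilon)$ completes the proof. □
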